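# Loading quantum states from unentangled qubits with doubly exponential accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The divide-and-conquer loader writes a classical vector into unentangled qubits and then runs a circuit that does not depend on the data. Its output remains entangled with ancillary qubits. We determine, up to a logarithmic factor, how many input qubits are needed to remove this defect. We consider ideal product-state inputs followed by an arbitrary fixed operation without postselection, and we count only the qubits that carry data. For $N\ge3$ and infidelity $\varepsilon\le1/100$, we show that $O(N\log(2+\log(1/\varepsilon)/N))$ inputs suffice to load every $N$-dimensional state. Thus $O(N)$ qubits give error $2^{-N}$, which requires $\Theta(N^2)$ classical bits. Conversely, every loader with $M$ inputs satisfies $M\log(2M)=\Omega(N\log\log(1/\varepsilon))$, so exact loading is impossible with any finite number of qubits. We also give a loader of polylogarithmic depth, a loader for many copies, and a loader that uses $O(N/\log\log N)$ inputs at fixed error.

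## 1 Introduction

Quantum algorithms for classical data begin by turning a unit vector $x\in\mathbb C^N$ into the state
$$|x\rangle=x_0|0\rangle+\dots+x_{N-1}|N-1\rangle.\tag{1}$$
This step is repeated on every run, and it can cost more than the rest of the computation [2].

Araujo, Park, Petruccione and da Silva [1] proposed a loader with a particularly simple interface. The data determine the initial states of $N-1$ separate qubits, and everything that follows is a fixed network of controlled swaps. The same processor therefore serves every vector. Its output, however, is
$$x_0|0\rangle|\psi_0\rangle+\dots+x_{N-1}|N-1\rangle|\psi_{N-1}\rangle,\tag{2}$$
and the ancillary states destroy the coherence of Eq. (1). Their removal was left as an open problem.

The state (1) can now be prepared exactly in depth $O(\log N)$ with $O(N)$ qubits [3–5]. These methods give up the interface of Ref. [1], because they use the data after entangling gates have been applied. Gui et al. [5] undo the unused rotations with a second set of data-dependent gates, and Nmaju, Speirits and Croke [6] measure the ancillas in data-dependent bases.

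The closest work that keeps the later circuit fixed is that of Zhang, Yung and Yuan [7]. It is probabilistic, its fast version uses $O(N^2)$ qubits, and its success probability can be of order $1/N$. The merging scheme of Ref. [8] ends with a probabilistic, data-dependent reweighting. A fixed circuit can always be given a binary description of $x$, at a cost of $\Theta(N\log(1/\varepsilon))$ bits for error $\varepsilon$. We know of no better earlier worst-case bound for this interface.

The familiar no-go theorems do not decide what is possible. The no-superposing theorem [9] prescribes the input states, whereas here the encoding may be chosen freely. The bounds on programming unitaries [10, 11] do not apply to states, since $|x\rangle$ is an exact program for itself.

Here we show that the entanglement in Eq. (2) cannot be removed exactly, whatever product encoding is used, but that the error can be made doubly exponentially small in the number of input qubits per amplitude. Table 1 collects the bounds.

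| Error | Binary inputs | Product inputs, upper bound | Product inputs, lower bound |
|---|---|---|---|
| fixed $\varepsilon$ | $\Theta(N)$ | $O(N/\log\log N)$ | $\Omega(N/\log N)$ |
| $2^{-N}\le\varepsilon\le1/N$ | $\Theta(N\log(1/\varepsilon))$ | $O(N)$ | $\Omega(N)$ |
| any $\varepsilon>0$ | $\Theta(N\log(1/\varepsilon))$ | $O(K)$ | $\Omega(K/\log K)$ |
| $\varepsilon=0$ | impossible | none | impossible |

**Table 1.** Number of data-carrying qubits for $N\ge3$ and $\varepsilon\le1/100$, where $K=N\log\log(1/\varepsilon)$.

Section 2 defines the model. Section 3 presents the loader, the lower bound and two applications. Section 4 discusses what remains open, and Section 5 contains the longer proofs.

## 2 Oblivious loading

Throughout, $N\ge3$, $n=N-1$ and $0<\varepsilon\le1/100$. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change from line to line.

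An *oblivious loader* with $M$ inputs and error $\varepsilon$ is a quantum channel $\Phi$ from $M$ qubits to $\mathbb C^N$ with the following property. For every unit vector $x$ there is a product state $\varphi=\varphi_1\otimes\dots\otimes\varphi_M$ such that
$$\langle x|\,\Phi(|\varphi\rangle\langle\varphi|)\,|x\rangle\ge1-\varepsilon .$$
The channel may use work qubits, measurements and feed-forward. The map $x\mapsto\varphi$ is arbitrary, and some of its qubits may be classical bits. By linearity, separable mixed inputs give no further power. We write $M(N,\varepsilon)$ for the least possible $M$. Circuit sizes and depths refer to arbitrary one- and two-qubit gates with unrestricted connectivity.

We use three elementary facts.

1. The square root of the infidelity is a metric, and channels do not increase it.
2. The vectors with infidelity at most $s\le 1$ to a given vector have Haar measure $s^n$.
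3. A vector $y\in\mathbb Z[i]^N$ can be written with $O(N\log(2+\|y\|^2/N))$ bits. Concatenate the signed binary expansions of its real and imaginary parts, mark their ends in a second string, and use concavity of the logarithm.

Rounding $x$ to a grid of spacing $\sqrt{\varepsilon/N}$ gives a loader with $O(N\log(1/\varepsilon))$ binary inputs. This is optimal for binary inputs: two vectors served by the same string have infidelity at most $4\varepsilon$, so $2^M(4\varepsilon)^n\ge1$.

A similar volume argument, in the manner of Ref. [12], applies to all product inputs. There is a set of at most $4M/\varepsilon$ qubit states within infidelity $\varepsilon/M$ of every qubit state. Round each $\varphi_j$ to this set. Two vectors with the same rounded input have infidelity at most $16\varepsilon$, so $(4M/\varepsilon)^M(16\varepsilon)^n\ge1$. Since $\varepsilon\le1/100$,
$$M\log(4M/\varepsilon)\ge\frac n3\log(1/\varepsilon).\tag{3}$$
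This bound stays finite as $\varepsilon\to0$, so counting does not exclude exact loading.

## 3 Loading data from product states

### 3.1 From eigenvalues to amplitudes

A controlled swap takes data out of a register and leaves a record of where it came from. We instead store the data as eigenvalues, which can be read without changing the register. The following lemma makes this reading deterministic. Its series is an alternating version of the one in Rota's similarity theorem [13].

**Lemma 1.** Let $a_1,\dots,a_n$ be operators on a finite-dimensional space with $\sum_ka_k^\dagger a_k\le I/2$. There is a channel that, for every unit vector $\varphi$ and every $u\in\mathbb C^n$, maps $\varphi$ to a state whose infidelity with the normalization of $(1,u)$ is at most $\sum_k\|(a_k-u_k)\varphi\|^2$.

*Proof.* The positive map $\Lambda(X)=\sum_ka_k^\dagger Xa_k$ has norm at most $1/2$. Put
$$X=\sum_{i\ge0}(-1)^i\Lambda^i(I)=\sum_{i\ge0}\Lambda^{2i}\bigl(I-\Lambda(I)\bigr).$$
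Then $X+\Lambda(X)=I$ and $I/2\le X\le I$. Hence
$$V\varphi=|0\rangle\otimes X^{1/2}\varphi+\sum_{k=1}^n|k\rangle\otimes X^{1/2}a_k\varphi\tag{4}$$
is an isometry. The squared distance from $V\varphi$ to $(1,u)\otimes X^{1/2}\varphi$ is at most $\sum_k\|(a_k-u_k)\varphi\|^2$. Discard the second register. ∎

### 3.2 Geometric registers with erasure protection

For $L=2^r$ with $r\ge1$, the unnormalized state
$$|\zeta\rangle_L=\sum_{t=0}^{L-1}\zeta^t|t\rangle=\bigotimes_{i=0}^{r-1}\bigl(|0\rangle+\zeta^{2^i}|1\rangle\bigr)\tag{5}$$
is a product of $r$ qubits. For $|\zeta|=1$ it is the phase program of Ref. [14], and for $|\zeta|<1$ it truncates a phase-coherent state [15]. It is an eigenvector of the lowering shift, except at the top level $t=L-1$.

With one register per amplitude, a fixed fraction of the amplitudes would typically be lost to this top level when $r$ is constant. We treat a register at its top level as an erasure and encode the data redundantly. The required matrices are the numerically erasure-robust frames of Ref. [16]. Section 5.1 proves the following version.

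**Lemma 2.** Let $p=20n$. There is $F\in\mathbb C^{p\times n}$ such that, for all $u$ and every set $S$ of at least $p/2$ rows,
$$2p\|u\|^2\le\|F_Su\|^2\le\|Fu\|^2\le2^{17}p\|u\|^2 .$$

Thus $F_S$ has a left inverse $R_S$ with $\|R_S\|^2\le1/(2p)$. For $\|u\|\le2^{-14}$, set $\zeta=Fu$ and let $\varphi_u$ be the normalization of $\bigotimes_{j=1}^p|\zeta_j\rangle_L$.

For a basis string $t\in\{0,\dots,L-1\}^p$, let $S(t)=\{j:t_j<L-1\}$. Call $t$ *good* if $|S(t)|\ge p/2$. Define
$$(a_k\xi)(t)=\sum_{j\in S(t)}(R_{S(t)})_{kj}\,\xi(t+e_j)\tag{6}$$
for good $t$, and $(a_k\xi)(t)=0$ otherwise. These operators do not depend on $u$. They satisfy the hypothesis of Lemma 1, because
$$\sum_k\|a_k\xi\|^2\le\frac1{2p}\sum_t\sum_{j\in S(t)}|\xi(t+e_j)|^2\le\frac12\|\xi\|^2 .$$

For $j\in S(t)$ we have $\varphi_u(t+e_j)=\zeta_j\varphi_u(t)$. Hence $(a_k\varphi_u)(t)=u_k\varphi_u(t)$ on every good string. The error in Lemma 1 is therefore at most the probability that measuring $\varphi_u$ gives a string that is not good.

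At most $p/4$ indices have $|\zeta_j|^2>2^{-8}$. Each of the other registers is at its top level with probability at most $2^{-8(L-1)}$, independently. A string that is not good has at least $p/4$ of these registers at the top level. Its total probability is at most
$$2^p\,2^{-2p(L-1)}\le2^{-pL/2}\le2^{-NL}.\tag{7}$$

A coarse binary description brings any $x$ into the range $\|u\|\le2^{-14}$.

**Algorithm 1: Oblivious loader**

*Preparation of the inputs*

1. Round $x$ to a vector $y$ on the grid $2^{-15}N^{-1/2}\mathbb Z[i]^N$, and write $y$ in $O(N)$ bits.
2. Let $U_y$ be a Householder reflection with $U_y|0\rangle\propto y$. Find $u$ with $U_y(1,u)\propto x$. The rounding ensures $\|u\|\le2^{-14}$.
3. Prepare the $pr$ qubits of $\varphi_u$.

*Fixed circuit*

4. Apply the isometry (4) for the operators (6), and discard its second register.
5. Apply $U_y$, controlled by the bits of $y$.

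The algorithm has $20nr+O(N)$ inputs and error at most $2^{-N2^r}$. Section 5.2 bounds its gate count. Choosing $r$ gives the first result.

**Theorem 1.** For $N\ge3$ and $0<\varepsilon\le1/100$,
$$M(N,\varepsilon)\le CN\log\Bigl(2+\frac{\log(1/\varepsilon)}N\Bigr).$$
The bound is attained by a circuit of size polynomial in $N$ and $\log(1/\varepsilon)$.

### 3.3 The limit on accuracy

If two outputs of a loader are orthogonal, the corresponding inputs must be nearly orthogonal, and so must one pair of their qubits. A qubit has one complex parameter, while the hyperplanes $x^\perp$ have $n\ge2$. Section 5.3 turns this mismatch into a growth estimate for a sequence of volumes, all of which are bounded by the degree of a product of projective spaces. This gives the converse.

**Theorem 2.** Let $N\ge3$. Every oblivious loader with $M$ inputs and error $0<\varepsilon\le1/100$ satisfies
$$\log\log(1/\varepsilon)\le C\Bigl(1+\frac MN\Bigr)\log(M+N).\tag{8}$$
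In particular, no oblivious loader is exact.

The last assertion follows because an exact loader would have to satisfy Eq. (8) for every $\varepsilon$.

**Corollary.** Under the same assumptions, $N\log\log(1/\varepsilon)\le CM\log(2M)$. If also $2^{-N}\le\varepsilon\le1/N$, then $M(N,\varepsilon)=\Theta(N)$.

*Proof.* For $M>n/6$ the first claim is Theorem 2. For $M\le n/6$, Eq. (3) gives $M\log(4M)\ge(n/6)\log(1/\varepsilon)$, which is stronger. If $\varepsilon\le1/N$ and $M\le N$, then $4M/\varepsilon\le\varepsilon^{-3}$, so Eq. (3) gives $M\ge n/9$. Theorem 1 supplies the matching upper bound. ∎

### 3.4 Example applications

#### 3.4.1 Shallow circuits and repeated loading

Reference [1] was motivated by low depth and by the need to load the same vector many times. Geometric registers serve both purposes once they are converted to coherent states. We define a loader for $m$ copies by replacing $|x\rangle$ with $|x\rangle^{\otimes m}$ in Section 2.

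Let $d_c=\sum_{i=0}^c(-1)^i/i!\ge0$ be the fraction of permutations of $c$ objects that have no fixed point. Counting permutations by their fixed points gives $\sum_{b+c=t}d_c/b!=1$. Therefore
$$J|t\rangle=\sum_{b+c=t}\sqrt{d_c/b!}\;|b\rangle|c\rangle$$
is an isometry. For $|\zeta|<1$,
$$J|\zeta\rangle_\infty=\Bigl(\sum_b\frac{\zeta^b}{\sqrt{b!}}|b\rangle\Bigr)\otimes\Bigl(\sum_c\sqrt{d_c}\,\zeta^c|c\rangle\Bigr).\tag{9}$$
The first factor is exactly the coherent state of amplitude $\zeta$.

Next consider the $N$-mode coherent state with amplitude vector $\sqrt\lambda\,x$. Its total occupation $w=\sum_kt_k$ is Poisson with mean $\lambda$, and its normalized component of occupation $w$ is
$$|x;w\rangle=\sum_{t_0+\dots+t_{N-1}=w}\sqrt{w!}\,\prod_k\frac{x_k^{t_k}}{\sqrt{t_k!}}\;|t\rangle .$$
The map
$$E|t\rangle=\sum_k\sqrt{t_k/w}\;|k\rangle|t-e_k\rangle\qquad(t\ne0)\tag{10}$$
is an isometry, and $E|x;w\rangle=|x\rangle|x;w-1\rangle$. Each unit of occupation thus yields one copy of $|x\rangle$, unentangled with the rest.

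**Algorithm 2: Loader for $m$ copies**

Set $\lambda=2m+8\log(9/\varepsilon)$ and $s^2=\min(1/2,\lambda/N)$. Let $L\ge2$ be the least power of two with $N(s^2/2)^L\le\varepsilon/9$.

*Preparation of the inputs*

1. Write $\sqrt\lambda\,x=sy+\zeta$, where $y\in\mathbb Z[i]^N$ is a nearest lattice point. Supply $y$ in binary, together with the registers $|\zeta_k\rangle_L$.

*Fixed circuit*

2. Apply $J$ to each register, keep its first factor, and displace mode $k$ by $sy_k$.
3. If $w\ge m$, apply $E$ a total of $m$ times. Otherwise output a fixed state.

Since $|\zeta_k|^2\le s^2/2$, replacing the registers by their infinite versions costs infidelity at most $\varepsilon/9$. With infinite registers, step 2 produces exactly the coherent state of amplitude $\sqrt\lambda\,x$. Step 3 then fails with probability at most $e^{-\lambda/8}\le\varepsilon/9$. The triangle inequality leaves room for a further infidelity $\varepsilon/9$, which is used for the circuit in Section 5.2.

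Nearest rounding gives $|sy_k|\le2\sqrt\lambda\,|x_k|$, so $\|y\|^2\le\max(8\lambda,4N)$. The number of inputs is therefore $O(N\log(2+\lambda/N))+N\log_2L$.

For a converse, allow even entangled inputs. Each input density operator is at most $I$, and the Haar average of $|x\rangle\langle x|^{\otimes m}$ is at most $I/\binom{m+n}{n}$. The average fidelity is therefore at most $2^M/\binom{m+n}n$. We obtain the following theorem.

**Theorem 3.** For $N\ge3$, $m\ge1$ and $0<\varepsilon\le1/100$, Algorithm 2 loads $m$ copies with joint error $\varepsilon$ from
$$O\bigl(N\log(1+m/N)+N\log\log(N/\varepsilon)\bigr)$$
unentangled inputs. It has the following further properties.

1. If $m\le N^{1-a}$ and $\varepsilon\ge N^{-b}$ for fixed $a,b>0$, it uses $O(N)$ inputs.
2. For $m=1$, it has a circuit of depth $\operatorname{polylog}(N/\varepsilon)$ and size $N\operatorname{polylog}(N/\varepsilon)$.
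3. For $m\ge N\log(N/\varepsilon)$, its number of inputs is optimal up to a constant factor, because even entangled inputs require $n\log_2(1+m/n)-1$ qubits.

Mass-production theorems [17] bound a different resource, namely the total size of a data-dependent circuit.

#### 3.4.2 Fewer qubits than amplitudes

At fixed error, one rotation angle can serve several amplitudes. We use the detecting sets of the coin-weighing problem, due to Lindström, in the Fourier form used by Bshouty [18].

**Lemma 3.** For integers $\ell\ge1$ and $q\ge3$, there are $b\ge\ell2^{\ell-1}/q$ distinct nonempty sets $S_i\subseteq\{0,1\}^\ell$ with the following property. For any $b$ target phases there are real numbers $\theta_a$ such that each $\sum_{a\in S_i}\theta_a$ is within $2\pi2^{-q}$ of its target, modulo $2\pi$.

*Proof.* For each nonzero $c\in\{0,1\}^\ell$ and each $j\ge0$ with $qj<|c|$, choose a set $E_{c,j}$ of $2^{qj}$ even-weight strings supported in $c$. Let $S_{c,j}=\{a:a\wedge c\in E_{c,j}\}$. There are $\sum_c\lceil|c|/q\rceil\ge\ell2^{\ell-1}/q$ such sets.

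Write $\theta_a=2\pi\sum_{c\ne0}2^{|c|-\ell}\gamma_c(-1)^{a\cdot c}$. The sum over $S_{c,j}$ equals $2\pi2^{qj}\gamma_c$ plus terms involving only $\gamma_{c'}$ with $c'\subsetneq c$. Choose the $\gamma_c$ in order of increasing weight, using one base-$2^q$ digit for each $j$. The sets are distinct because their targets can be chosen independently. ∎

Kashin's theorem [19] gives an absolute constant $\kappa$ and a real $N\times2N$ matrix $W_0$ with orthonormal rows such that every real $x$ equals $W_0v$ for some $v$ with $\|v\|_\infty\le\kappa\|x\|/\sqrt N$. Apply it to the real and imaginary parts of $x$, and write each number in the unit disc as the average of two phases. With $W=(W_0,W_0)/\sqrt2$, every unit vector has the form $x=\sqrt2\kappa\,Wf$, where all entries of $f\in\mathbb C^{4N}$ have modulus $(4N)^{-1/2}$.

Extend $W$ to a unitary change of modes. It turns the coherent state of amplitude $\sqrt\mu\,f$ into one whose first $N$ modes have amplitude $\sqrt\mu\,x/(\sqrt2\kappa)$. By Eq. (10), it suffices to prepare the former state with small fixed error, for a constant $\mu$ depending on $\varepsilon$.

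Take $\ell=\lfloor\frac12\log_2\log N\rfloor$, $k=2^\ell$ and $\eta^2=\delta/k$, where $\delta$ is a small constant. Split $f$ into blocks of at most $b$ entries. For each block supply the $k$ qubits $|0\rangle+\eta e^{i\theta_a}|1\rangle$, with angles from Lemma 3. Label their basis states by subsets of $\{0,1\}^\ell$, and consider the operator
$$|\emptyset\rangle\mapsto|\text{vacuum}\rangle,\qquad|S_i\rangle\mapsto\sqrt{\mu/(4N)}\;\eta^{-|S_i|}\,|\text{one excitation in mode }i\rangle,$$
which vanishes on the other basis states. It is a contraction for large $N$, because $k\log(1/\eta)=o(\log N)$. Use it as one outcome of a measurement, and output the vacuum on the other outcome.

The first outcome has probability at least $(1+\eta^2)^{-k}\ge1-\delta$. It gives the vacuum and one-excitation part of a coherent state of some amplitude $u$, where $\|u\|^2\le\mu b/(4N)=o(1)$. The fidelity with that coherent state is $(1+\|u\|^2)e^{-\|u\|^2}\ge1-\|u\|^4$. These losses sum to $o(1)$ over all blocks.

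Conditioned on the outcomes, the output is thus within $o(1)$ of a coherent state with some amplitude vector $A$, and
$$\mathbb E\|A-\sqrt\mu f\|^2\le\mu\bigl(\delta+4\pi^2\,4^{-q}\bigr).$$
Coherent states of amplitudes $A,A'$ have fidelity $e^{-\|A-A'\|^2}$. Constants $\delta$ and $q$ therefore make the error as small as required. The number of inputs is $k\lceil4N/b\rceil=O(qN/\ell)$.

**Theorem 4.** For each fixed $0<\varepsilon\le1/100$, $M(N,\varepsilon)=O(N/\log\log N)$ as $N\to\infty$.

## 4 Discussion

Some error is unavoidable in every loader that consists of one layer of data-dependent rotations followed by a fixed deterministic operation. Exact methods must use the data again, use entangled inputs, or allow failure. Approximate loading is much cheaper than this obstruction suggests: a constant multiple of the inputs used in Ref. [1] gives error $2^{-N}$, and each further $20(N-1)$ qubits squares the error bound.

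These results concern ideal input qubits. Algorithm 1 places the numerical precision in the rotation angles, so it does not reduce the classical information needed to specify them or the cost of synthesizing them from a finite gate set. The circuits also use work qubits that are not included in $M$. We do not claim polylogarithmic depth for the loader with error $2^{-N}$.

Two gaps remain. For very small errors, Theorems 1 and 2 differ by a factor of at most $O(\log M)$. For fixed errors, the answer lies between $N/\log N$ and $N/\log\log N$. Theorem 4 shows that the logarithm in the Corollary cannot be deleted over the whole range of parameters.

## 5 Methods

### 5.1 Proof of Lemma 2

Let $G$ be a $p\times n$ matrix of independent standard complex Gaussians. The usual bound for real Gaussian matrices gives $\mathbb E\|G\|\le\sqrt2(\sqrt p+\sqrt n)$. Hence $\|G\|>3\sqrt p$ with probability less than $0.6$.

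For a fixed unit vector $u$, the variables $|(Gu)_j|^2$ are independent exponentials of mean one. The probability that at least $p/4$ of them are at most $2^{-8}$ is at most $2^p2^{-2p}$. Outside this event, $\|G_Su\|\ge\sqrt p/32$ for all $|S|\ge p/2$.

A $1/200$-net of the unit sphere has at most $401^{2n}$ points, and $401^{2n}2^{-20n}<0.2$. Some $G$ therefore satisfies the norm bound and all the bounds on the net. For every unit vector it then satisfies $\|G_Su\|\ge(1/32-3/200)\sqrt p\ge\sqrt p/64$. Take $F=64\sqrt2\,G$. ∎

### 5.2 Circuit implementations

**Algorithm 1.** Let $A\xi=\sum_k|k\rangle\otimes a_k\xi$. The operator $\sqrt2A$ is a product of two contractions. The first prepares a uniform superposition of indices $j$ and applies the lowering shift to register $j$. The second applies $\sqrt{2p}\,R_{S(t)}$ to the index when $t$ is good, and zero otherwise. Take $R_S$ to be the pseudoinverse of $F_S$, which is well conditioned. Reversible linear algebra then gives block encodings of both contractions to accuracy $\delta$ with $\operatorname{poly}(N,r,\log(1/\delta))$ gates.

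Applying $\sqrt2A$ a total of $i$ times, followed by the adjoints, block-encodes $2^i\Lambda^i(I)$. The linear combination with coefficients $(-1)^i2^{-i-1}$, truncated after $O(\log(1/\delta))$ terms, block-encodes $X/2$. Its spectrum lies in $[1/4,1/2]$, so singular value transformation gives a constant multiple of $X^{1/2}$ with $O(\log(1/\delta))$ uses [20]. This yields a constant multiple of the isometry (4), and robust oblivious amplitude amplification [20] yields the isometry itself.

The controlled reflection $U_y$ also has polynomial size. Choose $r$ so that Eq. (7) is at most $\varepsilon/4$, and choose $\delta$ so that the accumulated implementation error is at most $\sqrt\varepsilon/2$ in norm. This proves the size bound in Theorem 1.

**Algorithm 2 with $m=1$.** Prefix sums and a sorting network unpack the description of $y$ within the stated size and depth. The isometry $J$ acts on $O(\log L)$ qubits.

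Up to a global phase, the displacement by $sy_k$ is a product of $O(\log(N+\lambda))$ fixed displacements controlled by the bits of $y_k$. In the ideal process, every intermediate state is coherent with amplitude at most $2\sqrt\lambda+1$. By the Poisson tail bound, each mode can be restricted to $O(\log(N/\varepsilon))$ levels, with error $(\varepsilon/N)^{10}$ per displacement. Each local operation then acts on $O(\log\log(N/\varepsilon))$ qubits and needs $\operatorname{polylog}(N/\varepsilon)$ gates. All modes are processed in parallel.

To implement Eq. (10), compute the subtree sums of the occupations $t_k$ in a binary tree. Descend the tree coherently as in Ref. [21]. At each level, select the two child sums, compute their rotation angle to $O(\log(N/\varepsilon))$ bits, rotate the next output qubit, and uncompute the selection and the angle. This prepares $\sum_k\sqrt{t_k/w}\,|k\rangle$. Uncompute the subtree sums and decrement $t_k$. Each of the $O(\log N)$ stages has size $N\operatorname{polylog}(N/\varepsilon)$ and depth $\operatorname{polylog}(N/\varepsilon)$. Sufficiently large constants in the precisions keep the implementation infidelity below $\varepsilon/9$.

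### 5.3 Proof of Theorem 2

#### Standard tools

The distance between unit vectors is $\arccos|\langle a|b\rangle|$. We use $dd^c=\frac i{2\pi}\partial\bar\partial$ and the Fubini–Study form $\omega_{\rm FS}=dd^c\log\|v\|^2$, so that each projective space has volume one. Besides the theorems of Stokes and Bertini, we need the following facts. The first two are classical [22].

- **Lelong's inequality.** If a projective variety of pure dimension $d$ contains a point, its $\omega_{\rm FS}^d$-mass within distance $\delta\le\pi/4$ of that point is at least $(\delta/2)^{2d}$. Indeed, in the affine chart centered there, the Euclidean form of the inequality gives mass $\tan^{2d}\delta$, and $\omega_{\rm FS}\ge\cos^4\delta\;dd^c\|w\|^2$ on the ball.
- **Crofton's formula.** Let $f_1,\dots,f_d$ be holomorphic maps from a projective manifold of dimension $d$ to projective spaces. The measure of a Borel set under $\bigwedge_if_i^*\omega_{\rm FS}$ is the expected number of its points in $\bigcap_if_i^{-1}(H_i)$, for independent uniformly random hyperplanes $H_i$.
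- **Small projections.** Let $\Pi$ be a projector of rank $e\in\{1,2\}$ on $\mathbb C^{n+1}$, where $n\ge2$. For a Haar-random $x'$, the variable $\|\Pi x'\|^2$ has the $\mathrm{Beta}(e,n+1-e)$ distribution. Hence
$$\Pr[\|\Pi x'\|^2\le s]\le(ns)^e.\tag{11}$$

#### The space of inputs and targets

Let $T=\log(1/\varepsilon)$. We may assume $T\ge6(M+2)$, since otherwise Eq. (8) holds already. Let $Y=(\mathbb P^1)^M\times\mathbb P^n$. A point $(z,x)\in Y$ consists of a product state $\varphi_z=z_1\otimes\dots\otimes z_M$ and a target $x$, represented by unit vectors.

Let $V$ be a Stinespring isometry of the loader. The infidelity is
$$Q(z,x)=1-\langle x|\Phi(|\varphi_z\rangle\langle\varphi_z|)|x\rangle=\|x\wedge V\varphi_z\|^2,$$
where the wedge acts on the output register. The vector $x\wedge V\varphi_z$ is linear in $\varphi_z\otimes x$. Splitting $V\varphi_z$ into its component along $x$ and a remainder of norm $\sqrt Q$ gives
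$$|\langle\varphi_z|\varphi_{z'}\rangle|\le|\langle x|x'\rangle|+\sqrt{Q(z,x)}+\sqrt{Q(z',x')}.\tag{12}$$

Let $\omega_j$ and $\alpha$ be the Fubini–Study forms of qubit $j$ and of the target. Put
$$\omega=\alpha+\sum_j\omega_j,\qquad\psi=\log(1+Q/\varepsilon),\qquad\beta=\omega+dd^c\psi,\qquad\Omega=\omega+\beta .$$
The form $\beta$ is the pullback of $\omega_{\rm FS}$ under the holomorphic embedding
$$\iota(z,x)=\bigl[\varphi_z\otimes x:\varepsilon^{-1/2}\,x\wedge V\varphi_z\bigr].$$
The form $\Omega$ is the pullback under the tensor product of $\iota$ with the Segre embedding. Since $\Omega$ is cohomologous to $2\omega$,
$$D:=\int_Y\Omega^{M+n}=2^{M+n}\frac{(M+n)!}{n!}.$$
This number is independent of $\varepsilon$. It bounds the integral of every top-degree product of $\alpha,\omega_j,\omega,\beta,\Omega$. For $0\le k\le n-2$, define
$$\Theta_k=\alpha^{n-k-1}\wedge\Omega^{M+k}.$$

#### One qubit cannot describe a typical hyperplane

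**Lemma 4.** Fix $j$, $k$ and $0<\tau,\delta\le1$. Call $x'$ *exceptional* if, for some $c\in\mathbb P^1$,
$$\int_{\{z_j=c,\ |\langle x|x'\rangle|<\delta\}}\Theta_k>\tau .$$
The exceptional vectors lie in a set of Haar measure at most $Cn^4D^6\tau^{-4}\delta^2$.

*Proof.* Set $\eta=\tau/D$ and $\sigma^2=\eta/(2n)$. We may assume $\delta\le\sigma/4$, since otherwise the stated bound exceeds one.

Intersect $Y$ with $n-k-1\ge1$ random hyperplanes in $x$ and with $M+k$ random hyperplanes of the embedding that defines $\Omega$. By Bertini's theorem, the result is almost surely a smooth irreducible curve $\Gamma$. Its $\Omega$-area is at most $D$. The map $z_j$ has degree $\int\omega_j\wedge\Theta_k\in[1,D]$ on $\Gamma$, so each of its fibers has at most $D$ points.

Say that two such curves $\Gamma_1,\Gamma_2$ *catch* $x'$ if there are points $(z^{(i)},x_i)\in\Gamma_i$ with
$$z^{(1)}_j=z^{(2)}_j,\qquad\operatorname{dist}(x_1,x_2)\ge\sigma,\qquad|\langle x_i|x'\rangle|\le\delta\quad(i=1,2).$$

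First fix an exceptional $x'$ and its value $c$. By Crofton's formula on $\{z_j=c\}$, a random curve meets $\{z_j=c,\ |\langle x|x'\rangle|<\delta\}$ with probability at least $\eta$. For a fixed $x_1$, the probability that its target coordinate comes within $\sigma$ of $x_1$ is at most $n\sigma^2=\eta/2$. This follows from Eq. (11), because the curve lies over a random hyperplane. Two independent curves therefore catch $x'$ with probability at least $\eta^2/2$.

Now fix the two curves. The pairs of their points with equal $j$th qubits form a curve in $Y\times Y$, whose projections to $\Gamma_1$ and $\Gamma_2$ have fibers of size at most $D$. Its area in the Segre embedding is at most $2D^2$. By Lelong's inequality it has a $\delta$-net of at most $32D^2/\delta^2$ points.

The Segre distance dominates the distance in every factor. Thus, if $x'$ is caught, some net point has targets $\tilde x_1,\tilde x_2$ at distance at least $\sigma/2$, with $|\langle\tilde x_i|x'\rangle|\le2\delta$. Their Gram matrix has least eigenvalue at least $1-\cos(\sigma/2)\ge\sigma^2/16$. The projection of $x'$ onto their span therefore has squared norm at most $128\delta^2/\sigma^2$. By Eq. (11), the caught vectors have measure at most
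$$\frac{32D^2}{\delta^2}\Bigl(\frac{128n\delta^2}{\sigma^2}\Bigr)^2\le\frac{Cn^4D^2\delta^2}{\eta^2}.$$
Averaging over the curves and dividing by $\eta^2/2$ proves the lemma. ∎

#### Choice of a reference input

Cover $\mathbb P^1$ by a constant number $K_0$ of closed sets of diameter at most $1/2$. For some product $\mathcal C$ of these sets,
$$\mathcal A=\{x:Q(z,x)\le\varepsilon\text{ for some }z\in\mathcal C\}$$
has measure at least $K_0^{-M}$. Put
$$v_0=(400K_0)^{-M},\qquad\tau=\frac{v_0}{C_1n^2(M+1)^2},$$
where $C_1$ is a large absolute constant fixed below.

Since $0\le\psi\le T+1$, Stokes' theorem gives
$$\int d\psi\wedge d^c\psi\wedge\Theta_k=\int\psi\,(\omega-\beta)\wedge\Theta_k\le(T+1)D .$$
The positive measure $\rho_k=(\Omega+T^{-1}d\psi\wedge d^c\psi)\wedge\Theta_k$ thus has mass at most $3D$. By Eq. (11) and Markov's inequality,
$$\rho_k\{|\langle x|x'\rangle|<\delta\}\le\tau\tag{13}$$
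holds outside a set of $x'$ of measure at most $3nD\delta^2/\tau$.

Choose $\delta=e^{-B/2}$ with $B=C_2(M+n)\log(M+n)$. For a sufficiently large absolute constant $C_2$, the sets excluded by Eq. (13) and Lemma 4, over all $j$ and $k$, have total measure less than $K_0^{-M}$. Fix $x'\in\mathcal A$ outside these sets, and fix $z'\in\mathcal C$ with $Q(z',x')\le\varepsilon$. Define the nonnegative functions
$$g=-\log|\langle x|x'\rangle|^2,\qquad h_j=-\log|\langle z_j|z'_j\rangle|^2,\qquad h=\psi+\sum_jh_j .$$
Where they are finite, they are smooth and satisfy
$$dd^cg=\alpha,\qquad-\Omega\le dd^ch=\beta-\alpha\le\Omega .$$
On the compact set $\{h\le T/3\}$, Eq. (12) gives $|\langle x|x'\rangle|\ge e^{-T/6}-2e^{-T/3}\ge e^{-T/2}$. Therefore
$$g\le T\quad\text{on }\{h\le T/3\}.\tag{14}$$

#### Growth of the volumes

Let $\Delta=T/(12n)$ and $t_k=T/6+2k\Delta$. For $0\le k\le n-1$ we have $t_k\le T/3$. Put
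$$I_k=\int_{\{h\le t_k\}}\alpha^{n-k}\wedge\Omega^{M+k}\le D .$$

*The initial volume.* Fix $x\in\mathcal A$ and $z^0\in\mathcal C$ with $Q(z^0,x)\le\varepsilon$. By Lelong's inequality, the points $z$ for which $\iota(z,x)$ is within $1/10$ of $\iota(z^0,x)$ have $\beta^M$-mass at least $400^{-M}$.

The first block of the unit vector $\iota(z^0,x)$ has norm at least $1/\sqrt2$. At these points the first block therefore has norm at least $0.6$, and its direction changes by at most $0.15$. It follows that $\psi\le2$ and $\operatorname{dist}(z_j,z'_j)\le0.65$ for all $j$. Hence $h\le M+2\le t_0$. Integrating over $\mathcal A$ gives
$$I_0\ge v_0 .$$

*The growth step.* We integrate by parts as in the Chern–Levine–Nirenberg inequalities [22]. Fix $k\le n-2$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one up to $t_k$ and zero from $t_k+\Delta$ onward, with $|\chi'|\le C/\Delta$ and $|\chi''|\le C/\Delta^2$. By Eq. (14), $g$ is smooth near the support of $\chi(h)$. Thus
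$$I_k\le\int\chi(h)\,dd^cg\wedge\Theta_k=\int g\,dd^c\bigl(\chi(h)\bigr)\wedge\Theta_k\le C\int g\,d\nu,\tag{15}$$
where
$$\nu=\mathbf 1_{\{t_k\le h\le t_k+\Delta\}}\Bigl(\frac\Omega\Delta+\frac{dh\wedge d^ch}{\Delta^2}\Bigr)\wedge\Theta_k .$$

To bound the mass of $\nu$, take a smooth convex function $\theta$ that vanishes from $t_{k+1}$ onward, with $\theta''\ge1$ on $[t_k,t_k+\Delta]$ and $|\theta'|\le3\Delta$. The identity $\int dd^c(\theta(h))\wedge\Theta_k=0$ gives
$$\int\theta''(h)\,dh\wedge d^ch\wedge\Theta_k=-\int\theta'(h)\,dd^ch\wedge\Theta_k\le3\Delta I_{k+1}.$$
Consequently,
$$\nu(Y)\le4I_{k+1}/\Delta.\tag{16}$$

Next consider the set $\{g>B\}=\{|\langle x|x'\rangle|<\delta\}$. By Cauchy–Schwarz,
$$dh\wedge d^ch\le(M+1)\Bigl(d\psi\wedge d^c\psi+\sum_jdh_j\wedge d^ch_j\Bigr).$$
The form $dh_j\wedge d^ch_j$ depends only on qubit $j$. In an affine coordinate $w$ centered at $z'_j$, we have $h_j=\log(1+|w|^2)$. Its integral over $\{h_j\le T\}\subset\mathbb P^1$ is
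$$\int_0^{e^T-1}\frac{s\,ds}{(1+s)^2}\le T .$$
Because $x'$ is not exceptional, every slice $\{z_j=c,\ g>B\}$ has $\Theta_k$-mass at most $\tau$. Fubini's theorem now gives
$$\int_{\{h_j\le T,\ g>B\}}dh_j\wedge d^ch_j\wedge\Theta_k\le T\tau .$$
Equation (13) controls the terms containing $\Omega$ and $\psi$. Altogether,
$$T\,\nu\{g>B\}\le\frac{T\tau}\Delta+\frac{(M+1)^2T^2\tau}{\Delta^2}\le156\,n^2(M+1)^2\tau.\tag{17}$$

Split the last integral of Eq. (15) at $g=B$, and use Eqs. (14), (16) and (17). For a sufficiently large $C_1$ we obtain, with an absolute constant $C_3$,
$$I_k\le\frac{C_3B}\Delta\,I_{k+1}+\frac{v_0}2 .$$

*Conclusion.* Let $R=\Delta/(2C_3B)$. If $R\ge1$, induction from $I_0\ge v_0$ gives $I_k\ge R^kv_0$, and hence $R^{n-1}\le D/v_0$. The last inequality also holds if $R<1$. Therefore
$$T\le24\,C_3\,nB\,(D/v_0)^{1/(n-1)} .$$
Both $B$ and $\log(D/v_0)$ are $O((M+n)\log(M+n))$, and $n-1\ge N/3$. Taking logarithms gives Eq. (8). ∎
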